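# CONVEX PROJECTION AS A RETRACTION ON EVERY COMPACT MANIFOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Riemannian subgradient methods are analyzed separately from projected methods because a retraction can push a trial point away from other feasible points. The Stiefel polar retraction is the standard exception. We ask whether this distance error is a property of the manifold or of its embedding, and show that a change of embedding always removes it. Every compact smooth submanifold of $\mathbb R^d$ with reach $\tau$ and diameter $D_{\mathcal M}$ has an isometric embedding in dimension $O(d^3\log(dD_{\mathcal M}/\tau))$ in which every tangent step, of any length, projects onto the convex hull at a point of the manifold. This projection is a smooth global retraction. With it, Riemannian stochastic subgradient descent is exactly projected stochastic subgradient descent on a convex set, with the same noise moments and an equivalent stationarity measure. We also characterize the embeddings that already admit an error-free retraction, construct one for every manifold in dimension $16d-8$, and determine how much such an embedding must contract chords in the worst case.

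## 1 INTRODUCTION

Subspace recovery and dictionary learning lead to problems of the form

$$\min_{x\in\mathcal M} f(x), \tag{1}$$

with a weakly convex objective $f$ and a compact submanifold $\mathcal M\subset\mathbb R^d$ (Li et al., 2021). Riemannian stochastic subgradient descent (RSSG) takes a tangent step $\xi$ and restores feasibility with a retraction $\mathcal R_x$.

Over a closed convex set $K$, the corresponding analysis rests on the inequality

$$\|\Pi_K(w)-y\|^2\le\|w-y\|^2-\|w-\Pi_K(w)\|^2,\qquad y\in K, \tag{2}$$

both for finite variance (Davis & Drusvyatskiy, 2019) and for heavy tails (Zhu et al., 2026). Anonymous (2026) isolates what is lost on a manifold as the *retraction distance error*

$$\mathfrak D_{\mathcal R}(x,y;\xi)=\|\mathcal R_x(\xi)-y\|^2-\|x+\xi-y\|^2. \tag{3}$$

That paper bounds it by $\kappa_{\mathcal R}\|\xi\|^2$ within a radius $r_{\mathcal R}$ and uses compactness for larger steps. It exhibits positive error for QR and for a second-order circle retraction, whereas the polar retraction has $(r_{\mathcal R},\kappa_{\mathcal R})=(\infty,0)$.

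These examples vary the retraction and keep the embedding fixed. On a torus of revolution in $\mathbb R^3$, no retraction removes the error (Section 5.1). Yet (3) is measured with ambient chords, while Riemannian subgradients and their noise moments depend only on the metric. Which Riemannian manifolds can be embedded so that the error disappears, or so that (2) holds in full?

All compact ones can. We construct an isometric embedding $F$ of $\mathcal M$ and a smooth retraction $\mathcal R$ such that, for $K=\operatorname{conv}F(\mathcal M)$,

$$F(\mathcal R_x(\xi))=\Pi_K\big(F(x)+\mathrm DF(x)\xi\big),\qquad x\in\mathcal M,\ \xi\in\mathrm T_x\mathcal M. \tag{4}$$

Neither topology nor curvature obstructs this identity, and the step length is unrestricted, as heavy-tailed oracles require. The construction starts from an exact fact about the Gaussian kernel: in its feature space, convex projection of a tangent step is a smooth form of clipping. We show that this fact survives both bending the domain and passing to finitely many features. Table 1 places the results among the known comparisons.

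Table 1: Distance comparisons. Except in the first row, $\mathcal M\subset\mathbb R^d$ is any compact smooth submanifold.

| Result | Ambient dimension | Steps | Comparison |
|---|---|---|---|
| Stiefel polar (Li et al., 2021) | unchanged | all | (2) |
| Nearest point (Clarke et al., 1995) | $d$ | norm at most $r<\tau$ | Lipschitz factor $\tau/(\tau-r)$ |
| Smooth retraction (Anonymous, 2026) | $d$ | local; all if $\mathcal R$ is global | quadratic error; $p$-order remainder |
| Theorem 5.3 | $O(d^3\log(dD_{\mathcal M}/\tau))$ | all | (2) |
| Theorem 5.5 | $16d-8$ | all | $\mathfrak D\le0$ |

The paper makes three contributions.

- We prove (4) for every compact manifold. By Nash's theorem this covers every closed Riemannian manifold.
- We reduce RSSG, and its clipped and normalized variants, to their projected counterparts on a convex set. The reduction holds along each sample path, and its constants do not depend on dimension.
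- We identify a number $\kappa(\mathcal M)$ that vanishes exactly when an error-free retraction exists. Contracting chords by any factor above $\sqrt{1+\kappa(\mathcal M)}$ suffices to remove the error, and this order is necessary in the worst case.

## 2 RELATED WORK

**Distance comparisons for retractions.** The closest result is Lemma 1 of Li et al. (2021), whose proof shows that the polar retraction is projection onto the spectral-norm ball. Chen et al. (2021) use the resulting comparison in decentralized optimization. On a general submanifold, the nearest-point map is a local retraction (Absil & Malick, 2012), and its standard Lipschitz bound exceeds one (Federer, 1959; Clarke et al., 1995). Existing analyses carry this factor or an additive error (Deng & Hu, 2023; Davis et al., 2025; Anonymous, 2026). We take the convex-hull viewpoint from Li et al. and the error (3) from Anonymous. We know of no earlier result that obtains either (2) or $\mathfrak D\le0$ for arbitrary manifolds.

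**Isometric embeddings.** Adding rapid spirals to a map goes back to Nash (1954). Gromov (2022) composes with rescaled flat tori to compress manifolds with controlled normal curvature, and our embeddings have this form. Ghomi (2001) studies submanifolds with a strictly supporting hyperplane at each point, a class that includes all submanifolds of spheres. Identity (4) requires more: a whole family of supporting hyperplanes, determined by the tangent steps.

**Fourier features.** Rahimi & Recht (2007) introduced random Fourier features, and Sriperumbudur & Szabó (2015) studied their derivatives. Lemma 4.1 is a variant of these estimates with exact isometry. Our verification of (4) treats near and far points separately, as is done for dual certificates in super-resolution (Candès & Fernandez-Granda, 2014). The $2d-1$ directions in Theorem 5.5 come from real phase retrieval (Balan et al., 2006).

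## 3 PROBLEM SETTING AND GEOMETRIC PRELIMINARIES

Throughout, $\mathcal M\subset\mathbb R^d$ is a compact $C^\infty$ submanifold of positive dimension without boundary. Write $P_x$ and $P_x^\perp$ for the tangent and normal projectors. Let $\mathrm{II}_x(u)$ be the initial acceleration of the geodesic $t\mapsto\operatorname{Exp}_x(tu)$; it is normal at $x$. The reach $\tau$ gives

$$\|P_x^\perp(y-x)\|\le\frac{\|y-x\|^2}{2\tau},\qquad \|\mathrm{II}_x(u)\|\le\frac{\|u\|^2}{\tau},\qquad \|\operatorname{Exp}_x(\xi)-x-\xi\|\le\frac{\|\xi\|^2}{2\tau} \tag{5}$$

for $x,y\in\mathcal M$. The first bound is Theorem 4.18 of Federer (1959), and each bound implies the next. Applying the first to the endpoints of a diameter gives $D_{\mathcal M}\ge2\tau$.

### 3.1 Proximal stationarity

**Assumption 3.1.** *The function $f+\frac\rho2\|\cdot\|^2$ is finite and convex on $\mathbb R^d$, with $\rho\ge0$. All subgradients of $f$ at points of $\mathcal M$ have norm at most $G>0$.*

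Put $\partial_{\mathcal M}f(x)=P_x\partial f(x)$, $q_{\mathcal M}=\rho+G/\tau$, and $\Omega=\max_{\mathcal M}f-\min_{\mathcal M}f$. Weak convexity and (5) give (Anonymous, 2026, Lemma 3.3)

$$f(y)\ge f(x)+\langle v,y-x\rangle-\frac{q_{\mathcal M}}2\|y-x\|^2,\qquad x,y\in\mathcal M,\ v\in\partial_{\mathcal M}f(x). \tag{6}$$

For $\bar\rho>q_{\mathcal M}$, let $\widehat x$ minimize $f+\frac{\bar\rho}2\|\cdot-x\|^2$ over $\mathcal M$. The stationarity residual is $\Theta_{\bar\rho}(x)=\bar\rho\|x-\widehat x\|$. Inequality (6) and Fermat's rule yield (Anonymous, 2026, Appendix C)

$$\|x-\widehat x\|\le\frac{2G}{\bar\rho-q_{\mathcal M}},\qquad \bar\rho P_{\widehat x}(x-\widehat x)\in\partial_{\mathcal M}f(\widehat x). \tag{7}$$

### 3.2 Lifts and distance control

A retraction is a smooth map $(x,\xi)\mapsto\mathcal R_x(\xi)\in\mathcal M$ with $\mathcal R_x(0)=x$ and $\mathrm D\mathcal R_x(0)=\mathrm{Id}$. We call it *error-free* if $\mathfrak D_{\mathcal R}(x,y;\xi)\le0$ for all $y\in\mathcal M$ throughout its domain.

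**Definition 3.2.** *A lift of $\mathcal M$ is a smooth embedding $F:\mathcal M\to\mathbb R^N$ with $\|\mathrm DF(x)\xi\|=\|\xi\|$ for all tangent vectors. The support defect of $\mathcal M$ is*

$$\kappa(\mathcal M)=\max\{\langle\mathrm{II}_x(u),x-y\rangle:\ x,y\in\mathcal M,\ u\in\mathrm T_x\mathcal M,\ \|u\|=1\}.$$

A lift preserves geodesics and the norms of tangent vectors, but it may change chord lengths. The defect is scale invariant and lies in $[0,D_{\mathcal M}/\tau]$.

## 4 FOURIER LIFTS

Let $\omega_1,\dots,\omega_J\in\mathbb R^d$ satisfy $J^{-1}\sum_j\omega_j\omega_j^\top=I$. Identifying $\mathbb C$ with $\mathbb R^2$, define the feature map and its kernel by

$$\Psi(z)=J^{-1/2}\big(e^{\mathrm i\langle\omega_j,z\rangle}\big)_{j\le J},\qquad k(z)=J^{-1}\sum_j\cos\langle\omega_j,z\rangle .$$

Then $\mathrm D\Psi(z)$ is a linear isometry, and

$$\langle\Psi(x),\Psi(y)\rangle=k(y-x),\qquad\langle\mathrm D\Psi(x)\xi,\Psi(y)\rangle=-\langle\nabla k(y-x),\xi\rangle. \tag{8}$$

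Let $k_0(z)=e^{-\|z\|^2/2}$ and $k_1=k-k_0$. Call $\Psi$ *$(\theta,S)$-accurate* if $\|\mathrm D^ik_1(z)\|\le\theta$ in operator norm for $0\le i\le4$ and $\|z\|\le S$.

**Lemma 4.1** (Accurate features)**.** *For $0<\theta<1$ and $S\ge2$, there is a $(\theta,S)$-accurate feature map with $J\le C_\theta d^3\log(2dS)$.*

Appendix B gives the proof. We use three lifts:

$$F(x)=\begin{cases}\lambda^{-1}\Psi(\lambda x),&\text{Gaussian},\\[2pt] \big(\alpha x,\ \sqrt{1-\alpha^2}\,\lambda^{-1}\Psi(\lambda x)\big),&\text{mixed},\\[2pt] \big((2\nu_l)^{-1}e^{\mathrm i\nu_l\langle\phi_j,x\rangle}\big)_{j\le2d-1,\ l\le4},&\text{sparse}.\end{cases} \tag{9}$$

The Gaussian lift gives (4), and the mixed lift controls chord lengths. Both use a $(\theta,\lambda D_{\mathcal M}+2)$-accurate map with $\lambda\ge1/(\theta\tau)$, so that $\mathcal M$ is nearly flat at the kernel scale. The sparse lift controls dimension; Appendix E specifies its directions $\phi_j$ and frequencies $\nu_l$.

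## 5 REMOVING THE DISTANCE ERROR

We first determine what is possible in a fixed embedding. We then prove the projection identity, apply it to subgradient methods, and examine the costs of lifting.

### 5.1 From curvature to distance control

**Theorem 5.1** (Criterion in a fixed embedding)**.**

*(a) The exponential map satisfies $\mathfrak D_{\operatorname{Exp}}(x,y;\xi)\le\kappa(\mathcal M)\|\xi\|^2$ for all $x,y,\xi$.*

*(b) Suppose that at each $x$ some map $\mathcal R_x$ into $\mathcal M$, with no regularity assumed, satisfies $\mathfrak D_{\mathcal R}(x,y;\xi)\le0$ for all $y\in\mathcal M$ and all small tangent $\xi$. Then $\kappa(\mathcal M)=0$, and $\mathcal R_x(tu)=x+tu+\frac{t^2}2\mathrm{II}_x(u)+o(t^2)$.*

The proof is in Appendix A. Thus an error-free retraction exists exactly when $\kappa(\mathcal M)=0$. Any such retraction is second order, and local existence already implies that the exponential map works globally.

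At a saddle point of a torus in $\mathbb R^3$, two vectors $\mathrm{II}_x(u)$ point in opposite normal directions. Zero defect would force the torus into its tangent plane, so every retraction on it has positive error.

### 5.2 Convex projection on the Gaussian lift

Define the soft clipping map

$$\operatorname{sc}_\lambda(\xi)=\frac{2\xi}{1+\sqrt{1+4\lambda^2\|\xi\|^2}},$$

whose norm is always below $1/\lambda$. The next lemma treats a flat domain and the exact Gaussian kernel.

**Lemma 5.2** (Gaussian identity)**.** *For $\xi\in\mathbb R^d$, put $a=\operatorname{sc}_1(\xi)$, $s=\|a\|$, $m=s\|\xi\|$, and $A=(1+m)e^{-s^2/2}$. The function $L_0(y)=(1+\langle\xi,y\rangle)k_0(y)$ satisfies*

$$L_0(a+h)=A\,(1+\langle a,h\rangle)e^{-\langle a,h\rangle}k_0(h)\le A\,k_0(h),\qquad h\in\mathbb R^d. \tag{10}$$

*Moreover,*

$$\xi=(1+m)a,\qquad A\ge1+m/2,\qquad As^2\le m,\qquad 1+\|\xi\|\le2A. \tag{11}$$

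*Proof.* The number $s<1$ solves $\|\xi\|s^2+s=\|\xi\|$. Hence $\xi=(1+m)a$ and $m=(1+m)s^2$. It follows that $1+\langle\xi,a+h\rangle=(1+m)(1+\langle a,h\rangle)$. Expanding $k_0(a+h)$ and using $1+t\le e^t$ gives (10). The bounds in (11) follow from $1-s^2/2\le e^{-s^2/2}\le1$ and $\|\xi\|\le1+m$. □

By (10), $L_0(a+h)-k_0(h)$ is maximized at $h=0$. Through (8), this is the optimality condition for a convex projection. Its margin is of order $m$, which ranges from zero to infinity with the step. Appendix C shows that curvature and feature approximation perturb the condition by only $O(\theta m)$, uniformly over this range.

**Theorem 5.3** (Convex projection is a retraction)**.** *There are universal constants $\theta_0\in(0,1)$ and $C$ with the following property. Let $\lambda=1/(\theta_0\tau)$, let $\Psi$ be $(\theta_0,\lambda D_{\mathcal M}+2)$-accurate, and put $F(x)=\lambda^{-1}\Psi(\lambda x)$ and $K=\operatorname{conv}F(\mathcal M)$. Then $F$ is a lift, and a smooth retraction $\mathcal R$ on the whole tangent bundle satisfies (4). In the original coordinates,*

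$$\|\mathcal R_x(\xi)-x-\operatorname{sc}_\lambda(\xi)\|\le\frac C\tau\|\operatorname{sc}_\lambda(\xi)\|^2. \tag{12}$$

*The ambient dimension can be taken to be $N\le Cd^3\log(dD_{\mathcal M}/\tau)$.*

On $F(\mathcal M)$, this retraction satisfies (2) and has the polar constants $(r_{\mathcal R},\kappa_{\mathcal R})=(\infty,0)$. It is also nonexpansive between trial points based at different points of the manifold. By (12), an unclipped step on the lift is a softly clipped step in the original embedding.

### 5.3 Reduction to projected subgradient methods

To use Euclidean theory, we also need an objective on $K$ and a comparison of stationarity measures. Appendix D constructs both.

**Theorem 5.4** (Pathwise reduction)**.** *Under Assumption 3.1, take $F,K,\mathcal R,\lambda$ from Theorem 5.3 and set*

$$\widetilde\rho=2q_{\mathcal M}+10G\lambda+4\Omega\lambda^2=O\big(\rho+G/\tau+\Omega/\tau^2\big).$$

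*There is a $\widetilde\rho$-weakly convex $\widetilde f:\mathbb R^N\to\mathbb R$, with subgradients bounded by $G+2\widetilde\rho/\lambda$ on $K$, such that the following hold.*

*(a) For $x\in\mathcal M$, $\widetilde f(F(x))=f(x)$ and $\mathrm DF(x)\,\partial_{\mathcal M}f(x)\subset\partial\widetilde f(F(x))$.*

*(b) If $x_{t+1}=\mathcal R_{x_t}(-\eta_tg_t)$ for arbitrary scalars $\eta_t$ and tangent vectors $g_t$, then $w_t=F(x_t)$ satisfies $w_{t+1}=\Pi_K(w_t-\eta_t\mathrm DF(x_t)g_t)$.*

*(c) For $\bar\rho\ge2\widetilde\rho$, let $\operatorname{prox}(w)$ minimize $\widetilde f+\frac{\bar\rho}2\|\cdot-w\|^2$ over $K$, and put $\widetilde\Theta_{\bar\rho}(w)=\bar\rho\|w-\operatorname{prox}(w)\|$. Then*

$$\tfrac12\Theta_{\bar\rho}(x)\le\widetilde\Theta_{\bar\rho}(F(x))\le\tfrac32\Theta_{\bar\rho}(x),\qquad x\in\mathcal M. \tag{13}$$

*For $q_{\mathcal M}<\rho'\le\bar\rho$, one also has $\Theta_{\rho'}(x)\le\frac{8\rho'}{\rho'-q_{\mathcal M}}\widetilde\Theta_{\bar\rho}(F(x))$.*

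Here $\widetilde\Theta_{\bar\rho}$ is the norm of the usual Moreau-envelope gradient. The linear isometry $\mathrm DF(x_t)$ commutes with averaging, clipping, and normalization. It sends an unbiased tangent oracle for $f$ to an unbiased oracle for $\widetilde f$, preserving every conditional moment of the noise norm.

With this retraction, the RSSG, GeoClip, and GeoNorm updates of Anonymous (2026) are therefore the plain, clipped, and normalized projected methods on $K$. Every Moreau-stationarity guarantee for those methods transfers to $\mathcal M$ by (13), in expectation or with high probability. This applies to the bounds of Davis & Drusvyatskiy (2019) and Zhu et al. (2026), and to later improvements. For example, Tyurin et al. (2026, Table 77) report oracle order $\varepsilon^{-(3p-2)/(p-1)}$ for projected clipping under a finite $p$-th moment. For $1<p<2$, this is below the manifold order $\varepsilon^{-2p/(p-1)}$ of Anonymous (2026). None of our proofs uses these rates.

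### 5.4 Error-free lifts in linear dimension

If only $\mathfrak D\le0$ is required, the dimension need not depend on reach or diameter.

**Theorem 5.5** (Sparse lift)**.** *Every $\mathcal M\subset\mathbb R^d$ has a lift $F$ into $\mathbb R^{16d-8}$ with $\kappa(F(\mathcal M))=0$. Hence every closed Riemannian $n$-manifold embeds isometrically in dimension $O(n^2)$ with a globally error-free exponential map.*

The second statement uses the smooth isometric embedding into $\mathbb R^{n(3n+11)/2}$ of Nash (1956). The difficulty in fixed dimension is that distant points can have nearly equal features. Appendix E uses four frequencies per direction to separate them enough to dominate the original curvature.

### 5.5 The cost in chord length

Lifting changes the chords that define weak convexity. The support defect measures how large this change must be.

**Theorem 5.6** (Optimal contraction)**.** *Let $\alpha_\star(\mathcal M)=(1+\kappa(\mathcal M))^{-1/2}$.*

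*(a) For $0<\alpha<\alpha_\star(\mathcal M)$ and $\delta>0$, there is a lift with $\kappa(F(\mathcal M))=0$ and*

$$\alpha\|x-y\|\le\|F(x)-F(y)\|\le\min\{\|x-y\|,\ \alpha\|x-y\|+\delta\},\qquad x,y\in\mathcal M.$$

*(b) For $\alpha>\alpha_\star(\mathcal M)$ and sufficiently small $\delta$, no such lift exists.*

*(c) There are a constant $C$ and surfaces $\mathcal M_L$ in a fixed Euclidean space, with $\kappa(\mathcal M_L)\to\infty$, such that every lift with zero defect, in any dimension, satisfies*

$$\operatorname{diam}F(\mathcal M_L)\le C\,\alpha_\star(\mathcal M_L)\operatorname{diam}\mathcal M_L.$$

Parts (a) and (b) give the exact threshold, on each manifold, for lifts that nearly rescale chords. Part (c) shows that its order is optimal among all lifts. The factor $1+\kappa_{\mathcal R}$ in the descent inequality of Anonymous (2026, Eq. 12), taken for the exponential map, is thus the square of the contraction factor that removes it. Appendix F contains the proof.

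## 6 CONCLUSION

Every closed Riemannian manifold has an isometric embedding in which convex projection is a global retraction. For methods that step along tangent oracle vectors, weakly convex optimization on compact manifolds then reduces to the convex-constrained case.

The reduction has limits. It concerns oracle complexity: evaluating $\mathcal R$ means finding a nearest point of $F(\mathcal M)$, and we do not claim that this is cheaper than a standard retraction. The weak convexity constant gains a term $\Omega/\tau^2$, and ambient momentum steps that leave the tangent space are not covered. We also leave open whether (4) can be achieved in a dimension depending only on $\dim\mathcal M$.

## A PROOF OF THEOREM 5.1

*Proof.* Along a unit-speed geodesic $\gamma(t)=\operatorname{Exp}_x(tu)$,

$$\frac{d^2}{dt^2}\,\tfrac12\|\gamma-y\|^2=1+\langle\mathrm{II}_\gamma(\gamma'),\gamma-y\rangle\le1+\kappa(\mathcal M). \tag{14}$$

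Integrating twice gives $\|\gamma(t)-y\|^2\le\|x+tu-y\|^2+\kappa(\mathcal M)t^2$, which is (a).

For (b), fix a unit tangent $u$ and write $r_t=\mathcal R_x(tu)-x-tu$. The hypothesis with $y=\operatorname{Exp}_x(tu)$, together with (5), gives

$$\|\mathcal R_x(tu)-\operatorname{Exp}_x(tu)\|\le t^2/(2\tau).$$

Thus $r_t=O(t^2)$ and $\mathcal R_x(tu)=\operatorname{Exp}_x(tu+O(t^2))$. Expanding the exponential map gives $P_x^\perp r_t=\frac{t^2}2\mathrm{II}_x(u)+O(t^3)$.

Let $n$ be any limit point of $2r_t/t^2$ as $t\to0$. Since $\mathfrak D_{\mathcal R}=\langle r_t,2(x+tu-y)+r_t\rangle$, we obtain $\langle n,x-y\rangle\le0$ for all $y\in\mathcal M$. So $x$ minimizes $\langle n,\cdot\rangle$ on $\mathcal M$, and $n$ is normal. Therefore $n=\mathrm{II}_x(u)$, which proves both assertions. □

## B FEATURE ESTIMATES

For a unit vector $u$, $\mathrm D^ik_0(z)[u,\dots,u]$ is $k_0(z)$ times a Hermite polynomial in $\langle z,u\rangle$. By polarization, the operator norm of a symmetric $i$-linear form is at most a constant, depending only on $i$, times its supremum on the diagonal. Hence, independently of $d$,

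$$(1+\|z\|)\|\mathrm D^ik_0(z)\|\le C,\qquad 0\le i\le5. \tag{15}$$

*Proof of Lemma 4.1.* Let $\delta$ be a small universal multiple of $\theta$. Take $g\sim N(0,I_d)$, $b=21\sqrt d/\delta$, and $\omega=g\mathbf 1_{\{\|g\|\le b\}}$. For $0\le i\le4$, $\|z\|\le2S$, and unit $u$, define

$$\varphi(\omega)=\langle\omega,u\rangle^i\cos(\langle\omega,z\rangle+i\pi/2).$$

Then $\mathbb E\varphi(g)=\mathrm D^ik_0(z)[u,\dots,u]$. Since $\mathbb E\langle g,u\rangle^{2i}\le105$ and $\Pr(\|g\|>b)\le d/b^2$, Cauchy–Schwarz gives

$$|\mathbb E\varphi(\omega)-\mathbb E\varphi(g)|\le2\sqrt{105\,d}/b\le\delta.$$

The variable $\varphi(\omega)$ is bounded by $b^4$, has variance at most $105$, and is $5b^5$-Lipschitz in $(z,u)$. By Bernstein's inequality, the average of $J$ independent copies deviates from its mean by more than $\delta$ with probability at most $2\exp(-c_\delta J/d^2)$. The pairs $(z,u)$ have a $\delta/(5b^5)$-net of log-cardinality at most $C_\delta d\log(2dS)$.

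A union bound therefore gives $J\le C_\delta d^3\log(2dS)$ frequencies whose empirical kernel $\bar k$ satisfies

$$|\mathrm D^i(\bar k-k_0)(z)[u,\dots,u]|\le4\delta$$

for all such $i,z,u$. Polarization bounds the operator norms by $C\delta$.

The matrix $\Sigma=J^{-1}\sum_j\omega_j\omega_j^\top=-\nabla^2\bar k(0)$ satisfies $\|\Sigma-I\|\le4\delta$. Put $W=\Sigma^{-1/2}$, so that $\|W-I\|\le C\delta\le1/2$. The frequencies $W\omega_j$ are exactly isotropic, and their kernel satisfies

$$k-k_0=(\bar k-k_0)\circ W+(k_0\circ W-k_0).$$

On $\|z\|\le S$, both terms have derivatives through order four bounded by $C\delta$. For the second term this follows from (15) and the mean value theorem. Choose $\delta$ with $C\delta\le\theta$. □

We record two consequences of accuracy. The function $k_1$ is even, with $k_1(0)=0$ and $\nabla^2k_1(0)=0$. Taylor's theorem and concavity of $t\mapsto1-e^{-t/2}$ give, for $\|z\|\le S$ and $0\le i\le4$,

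$$\|\mathrm D^ik_1(z)\|\le\theta\min\{1,\|z\|^{4-i}\},\qquad 1-k_0(z)\ge\tfrac13\min\{1,\|z\|^2\}. \tag{16}$$

Since $\|\Psi(y)-\Psi(x)\|^2=2-2k(y-x)$, the Gaussian map in (9) with $\theta\le1/12$ satisfies

$$\|F(y)-F(x)\|^2\ge\tfrac12\min\{\lambda^{-2},\|y-x\|^2\},\qquad x,y\in\mathcal M. \tag{17}$$

It is therefore injective on $\mathcal M$ and is a lift.

## C PROOF OF THEOREM 5.3

*Proof.* Constants $C$ are universal and independent of $\theta$. We impose finitely many universal upper bounds on $\theta$ and take $\theta_0$ to satisfy them.

Fix $(x,\xi)$. Translating the argument of $\Psi$ rotates its image, so we may replace $\mathcal M$ by $\lambda(\mathcal M-x)$ and $\xi$ by $\lambda\xi$. Now $x=0$, $\lambda=1$, the reach is $1/\theta$, and $\mathcal M$ has diameter $S-2$. Use $a,s,m,A,L_0$ from Lemma 5.2, and put

$$w=\Psi(0)+\mathrm D\Psi(0)\xi,\qquad L(y)=\langle w,\Psi(y)\rangle=L_0(y)+k_1(y)-\langle\nabla k_1(y),\xi\rangle.$$

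Let $x^+$ maximize $L$ over $\mathcal M$, and write $h=x^+-a$. Then $\nabla L(x^+)$ is normal at $x^+$. From (10), (11), and (15),

$$L_0(a)=A,\quad\nabla L_0(a)=0,\quad\nabla^2L_0(a)=-A(I+aa^\top),\quad\sup_y\|\mathrm D^iL_0(y)\|\le CA\ \ (i\le3). \tag{18}$$

**Step 1: coarse location of the maximizer.** The point $y_0=\operatorname{Exp}_0(a)$ satisfies $\|y_0-a\|\le\theta s^2/2$ by (5). On $\mathcal M$, $|L-L_0|\le\theta(1+\|\xi\|)\le2\theta A$. Hence

$$Ak_0(h)\ge L_0(x^+)\ge L_0(y_0)-4\theta A\ge A(1-C\theta).$$

It follows that $\|h\|\le C\sqrt\theta\le1$ and $\|x^+\|\le2$.

**Step 2: location at the scale of the step.** Put $\beta=\theta(s^2+\|h\|^2)$. By (16),

$$\|\nabla(L-L_0)(x^+)\|\le\theta\big(\|x^+\|^3+\|\xi\|\|x^+\|^2\big)\le CA\beta.$$

By (18) and Step 1, $\|\nabla L_0(x^+)\|\le CA\|h\|$ and $\langle\nabla L_0(x^+),h\rangle\le-A\|h\|^2/2$. Also, (5) gives

$$\|P_{x^+}^\perp h\|\le\tfrac\theta2\|x^+-y_0\|^2+\|y_0-a\|\le C\beta.$$

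Using normality of $\nabla L(x^+)$ for the lower bound, we obtain

$$-CA(\|h\|+\beta)\beta\le\langle\nabla L(x^+),h\rangle\le-\tfrac A2\|h\|^2+CA\beta\|h\|.$$

Thus $\|h\|^2\le C\beta\|h\|+C\beta^2$, so $\|h\|\le C\beta$. Absorbing the term $C\theta\|h\|^2$ yields

$$\|h\|\le C\theta s^2. \tag{19}$$

In particular, $\|x^+\|\le2s$ and $\|\xi-x^+\|\le ms+\|h\|\le2m$.

**Step 3: the projection inequality.** Define

$$H(v)=\langle w-\Psi(x^+),\Psi(x^++v)\rangle=L(x^++v)-k(v),\qquad H_0(v)=L_0(a+v)-k_0(v).$$

Lemma 5.2 gives $H_0(v)\le(A-1)k_0(v)$ and $H_0(0)=A-1\ge m/2$. Therefore

$$H_0(v)-H_0(0)\le-\frac m6\min\{1,\|v\|^2\}. \tag{20}$$

Write $E=H-H_0=E_1+E_2+E_3$, where

$$\begin{aligned}E_1(v)&=L_0(x^++v)-L_0(a+v),\\ E_2(v)&=k_1(x^++v)-\langle\nabla k_1(x^++v),x^+\rangle-k_1(v),\\ E_3(v)&=-\langle\nabla k_1(x^++v),\xi-x^+\rangle.\end{aligned}$$

Consider the convex set $\{v:\|x^++v\|\le S-2\}$, which contains $\mathcal M-x^+$. For $v$ in this set, the segment from $x^++v$ to $v$ lies in the ball of radius $S$. For $0\le i\le2$ we have three bounds:

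- $\|\mathrm D^iE_1\|\le CA\|h\|\le C\theta m$, by (18), (19), and (11).
- $\|\mathrm D^iE_2\|\le\theta\|x^+\|^2/2\le2\theta m$, because $-\mathrm D^iE_2$ is the first-order Taylor remainder of $\mathrm D^ik_1$ with increment $-x^+$.
- $\|\mathrm D^iE_3\|\le\theta\|\xi-x^+\|\le2\theta m$.

Since $\nabla H_0(0)=0$ and $\nabla k(0)=0$, the vector $\nabla E(0)=\nabla L(x^+)$ is normal at $x^+$. Let $y=x^++v\in\mathcal M$. Taylor's theorem and (5) give $E(v)-E(0)\le C\theta m\|v\|^2$, and the bound for $i=0$ gives $E(v)-E(0)\le C\theta m$. Together with (20), for small $\theta$ this yields

$$\langle w-\Psi(x^+),\Psi(y)-\Psi(x^+)\rangle=H(v)-H(0)\le-\frac m{12}\min\{1,\|y-x^+\|^2\}\le0.$$

Nonpositivity extends to convex combinations of the points $\Psi(y)$. Hence $\Psi(x^+)=\Pi_K(w)$. By injectivity $x^+$ is unique, and $\mathcal R_x(\xi)=x^+$ satisfies (4).

**Step 4: smoothness.** By (2), $z=\Psi(x^+)$ satisfies $\|z'-w\|^2\ge\|z-w\|^2+\|z'-z\|^2$ for all $z'\in F(\mathcal M)$. It is therefore the unique minimizer of the squared distance to $w$ on $F(\mathcal M)$, and it is nondegenerate. Compactness and the implicit function theorem make the nearest-point map single-valued and smooth near $w$. Thus $\mathcal R$ is smooth on the tangent bundle.

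Undoing the scaling in (19) gives (12), which implies $\mathcal R_x(0)=x$ and $\mathrm D\mathcal R_x(0)=\mathrm{Id}$. Lemma 4.1 bounds $N=2J$. □

## D PROOF OF THEOREM 5.4

*Proof.* For unit $u$, $\|\mathrm D^2\Psi(z)[u,u]\|^2=\mathrm D^4k(0)[u,u,u,u]\le4$. Hence

$$\|F(y)-F(x)-\mathrm DF(x)(y-x)\|\le\lambda\|y-x\|^2. \tag{21}$$

**The objective.** For $x,y\in\mathcal M$ and $v\in\partial_{\mathcal M}f(x)$, put

$$Q=f(x)+\langle\mathrm DF(x)v,F(y)-F(x)\rangle-f(y).$$

Equations (6) and (21) give $Q\le(q_{\mathcal M}/2+G\lambda)\|y-x\|^2$. Since $\|F\|=1/\lambda$, also $Q\le\Omega+2G/\lambda$. Use the first bound when $\|y-x\|\le1/\lambda$ and the second otherwise. With (17), both cases give $Q\le\frac{\widetilde\rho}2\|F(y)-F(x)\|^2$. Define

$$\widetilde f(w)=\sup_{x\in\mathcal M,\ v\in\partial_{\mathcal M}f(x)}\Big\{f(x)+\langle\mathrm DF(x)v,w-F(x)\rangle-\frac{\widetilde\rho}2\|w-F(x)\|^2\Big\}.$$

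Adding $\frac{\widetilde\rho}2\|w\|^2$ gives a supremum of affine functions with bounded coefficients, so $\widetilde f$ is finite and $\widetilde\rho$-weakly convex. Each quadratic has gradient norm at most $G+\widetilde\rho(\|w\|+1/\lambda)$, which gives the subgradient bound on $K$.

The bound on $Q$ shows that $\widetilde f(F(x))=f(x)$. The quadratic indexed by $(x,v)$ therefore touches $\widetilde f$ from below at $F(x)$, and its gradient there is $\mathrm DF(x)v$. This proves (a). Part (b) is (4).

**The residuals.** Put $r=\|x-\widehat x\|$. Since $\bar\rho-q_{\mathcal M}\ge20G\lambda$, (7) gives $\lambda r\le1/10$. Set

$$w'=F(\widehat x)+\mathrm DF(\widehat x)P_{\widehat x}(x-\widehat x).$$

By (7) and (a), $\bar\rho(w'-F(\widehat x))\in\partial\widetilde f(F(\widehat x))$. The proximal problem is strongly convex, so $\operatorname{prox}(w')=F(\widehat x)$. Equations (21) and (5) give

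$$\|w'-F(x)\|\le\lambda r^2+\frac{r^2}{2\tau}\le2\lambda r^2,\qquad\big|\,\|F(x)-F(\widehat x)\|-r\,\big|\le\lambda r^2.$$

The proximal map is Lipschitz with constant $\bar\rho/(\bar\rho-\widetilde\rho)\le2$. Consequently,

$$\big|\,\|F(x)-\operatorname{prox}(F(x))\|-r\,\big|\le5\lambda r^2\le r/2,$$

which is (13).

Finally, let $x'$ be a proximal point of $x$ for the parameter $\rho'$, and put $r'=\|x-x'\|$. Minimality of $x'$, followed by (6) at $\widehat x$ with the subgradient in (7), gives

$$\frac{\rho'}2(r'^2-r^2)\le f(\widehat x)-f(x')\le\bar\rho r(r+r')+\frac{q_{\mathcal M}}2(r+r')^2.$$

Thus $(\rho'-q_{\mathcal M})r'\le4\bar\rho r$. Combining this with (13) finishes (c). □

## E PROOF OF THEOREM 5.5

Let $F(x)=(\sqrt{c_j}\,e^{\mathrm i\langle\omega_j,x\rangle})_j$ with $\sum_jc_j\omega_j\omega_j^\top=I$. Take a unit-speed geodesic $\gamma(t)=\operatorname{Exp}_x(tu)$, and write $n=\mathrm{II}_x(u)$ and $z=y-x$. Direct differentiation gives

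$$\langle(F\circ\gamma)''(0),F(y)-F(x)\rangle=\underbrace{\sum_jc_j\langle\omega_j,u\rangle^2\big(1-\cos\langle\omega_j,z\rangle\big)}_{I_1}+\underbrace{\sum_jc_j\langle\omega_j,n\rangle\sin\langle\omega_j,z\rangle}_{I_2}. \tag{22}$$

Lifts preserve geodesics, so a lift has zero defect exactly when the left-hand side is always nonnegative.

*Proof of Theorem 5.5.* Scale so that $D_{\mathcal M}\le1$. Choose $\phi_1,\dots,\phi_{2d-1}$ with $\sum_j\phi_j\phi_j^\top=I$ and any $d$ of them independent; whitened Vandermonde vectors will do. Then $\|\phi_j\|\le1$. A nonzero vector is orthogonal to at most $d-1$ of them. By compactness, there is $c_0>0$ such that

$$\sum_j\langle\phi_j,u\rangle^2\langle\phi_j,v\rangle^2\ge c_0\qquad\text{for all unit }u,v.$$

For $b\ge2$, set $\lambda=b^3$ and $(\nu_1,\dots,\nu_4)=(\lambda,\lambda+1,\lambda+b,\lambda+b^2)$. The sparse map in (9) has the form above and takes values in $\mathbb R^{16d-8}$.

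**The term $I_1$.** For $|t|\le1$, let $\delta=\max_l\operatorname{dist}(\nu_lt,2\pi\mathbb Z)$. We claim that $\delta\ge\min\{1/b,\lambda|t|\}$. Suppose $\delta<1/b$. Each of $t,bt,b^2t$ is within $2\delta$ of $2\pi\mathbb Z$. Since $|t|<\pi$, we get $|t|\le2\delta$. Then $|bt|<2$, so $|bt|\le2\delta$, and in the same way $|b^2t|\le2\delta$. Finally $|\lambda t|<2$, so $|\lambda t|\le\delta$. This proves the claim.

Since $1-\cos\delta\ge2\delta^2/\pi^2$ on $[0,\pi]$,

$$\frac14\sum_l(1-\cos\nu_lt)\ge\frac{\min\{1,\lambda^2t^2\}}{2\pi^2b^2}.$$

For $z\ne0$, put $v=z/\|z\|$ and $\mu=\min\{1,\lambda^2\|z\|^2\}$. Then $\min\{1,\lambda^2\langle\phi_j,z\rangle^2\}\ge\langle\phi_j,v\rangle^2\mu$, and so

$$I_1\ge\frac{c_0\mu}{2\pi^2b^2}>0.$$

In particular $F(x)\ne F(y)$, so $F$ is a lift.

**The term $I_2$.** Here

$$I_2=\frac14\sum_{j,l}\langle\phi_j,n\rangle\,\nu_l^{-1}\sin(\nu_l\langle\phi_j,z\rangle),$$

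so $|I_2|\le2d/(\lambda\tau)$. If $\lambda\|z\|\le1$, replace each sine by its argument. The resulting sum is $\langle n,z\rangle$, which is at most $\|z\|^2/(2\tau^2)$ in absolute value by (5). Since $\nu_l\le2\lambda$, the replacement error is at most $2d\lambda\|z\|^2/\tau$. In both cases,

$$|I_2|\le\frac{C_{\mathcal M}\,\mu}{b^3},\qquad C_{\mathcal M}=\frac{2d}\tau+\frac1{2\tau^2}.$$

For $b\ge2\pi^2C_{\mathcal M}/c_0$, (22) is nonnegative. Theorem 5.1(a) then makes the exponential map globally error-free. □

## F PROOF OF THEOREM 5.6

*Proof of (a).* Write $\kappa=\kappa(\mathcal M)$, so that $1-\alpha^2>\alpha^2\kappa$. Take the mixed lift with $\lambda\ge\max\{1/(\theta\tau),2/\delta\}$. Its derivative is an isometry on $\mathbb R^d$, and its second block has norm at most $1/\lambda$. The chord bounds follow.

To compute the defect, rescale to $\lambda=1$. In the notation of (22), $\|n\|\le\theta$ and $|\langle n,z\rangle|\le\theta^2\|z\|^2/2$, and

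$$\langle(F\circ\gamma)''(0),F(y)-F(x)\rangle=\alpha^2\langle n,z\rangle+(1-\alpha^2)\big\{1+\mathrm D^2k(z)[u,u]-\langle\nabla k(z),n\rangle\big\}. \tag{23}$$

Put $\mu=1-k_0(z)$. With $k_0$ in place of $k$, the braces equal

$$\mu+k_0(z)\langle z,u\rangle^2+k_0(z)\langle z,n\rangle\ge(1-\theta^2)\mu,$$

because $k_0(z)\|z\|^2/2\le\mu$. By (16), $k_1$ changes the braces by at most $6\theta\mu$. They are therefore at least $(1-7\theta)\mu$.

If $\|z\|^2\le1/\theta$, then $-\langle n,z\rangle\le\frac\theta2\min\{1,\|z\|^2\}\le2\theta\mu$. Otherwise, $-\langle n,z\rangle\le\kappa\le\kappa\mu/(1-e^{-1/(2\theta)})$. Hence (23) is at least

$$\mu\Big[(1-\alpha^2)(1-7\theta)-\alpha^2\max\Big\{2\theta,\ \frac{\kappa}{1-e^{-1/(2\theta)}}\Big\}\Big],$$

which is nonnegative for small $\theta$. □

*Proof of (b).* Suppose such lifts $F_i$ exist for $\delta_i\to0$. By (14), $\|F_i(\gamma(t))-F_i(y)\|^2-t^2$ is concave along every unit-speed geodesic. Its pointwise limit $\alpha^2\|\gamma(t)-y\|^2-t^2$ is also concave. Differentiating twice and maximizing over $\gamma$ and $y$ gives $\alpha^2(1+\kappa(\mathcal M))\le1$. □

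*Proof of (c).* Constants in this proof do not depend on the integer $L\ge1$. Let $\Sigma=\mathbb H^2/\Gamma$ be a closed orientable hyperbolic surface with metric $g$. Choose a surjective homomorphism $\chi:\Gamma\to\mathbb Z$ and a smooth map $\vartheta:\Sigma\to\mathbb R/\mathbb Z$ inducing it. Let $\pi_L:\Sigma_L\to\Sigma$ be the $L$-fold cover associated with $\chi^{-1}(L\mathbb Z)$, and let $\vartheta_L:\Sigma_L\to\mathbb R/L\mathbb Z$ cover $\vartheta$.

**The surfaces.** Fix $c>0$ such that $g-c^2d\vartheta^2$ is positive definite. Let $\iota$ be a smooth isometric embedding of $\Sigma$ with this metric (Nash, 1956). Define $\mathcal M_L$ as the image of

$$x\mapsto\Big(\iota(\pi_L(x)),\ \frac{cL}{2\pi}e^{2\pi\mathrm i\,\vartheta_L(x)/L}\Big).$$

This map induces the hyperbolic metric. It is injective because $\vartheta_L$ separates each fiber of $\pi_L$. Its second covariant derivatives are bounded uniformly in $L$, and $cL/\pi\le\operatorname{diam}\mathcal M_L\le CL$. Thus $1+\kappa(\mathcal M_L)\le CL$, and

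$$\alpha_\star(\mathcal M_L)\operatorname{diam}\mathcal M_L\ge\sqrt L/C. \tag{24}$$

**Short loops in all directions.** The group $\ker\chi$ is an infinite normal subgroup of $\Gamma$. Its limit set is nonempty, closed, and $\Gamma$-invariant, so it is the whole circle at infinity. Hence, for every $\widetilde x\in\mathbb H^2$ and unit vector $v$ at $\widetilde x$, some geodesic from $\widetilde x$ to another point of its $\ker\chi$-orbit starts at an angle below $\pi/3$ from $v$.

This condition is open. Normality of $\ker\chi$ and compactness of the unit tangent bundle of $\Sigma$ therefore give a uniform bound $\ell$ on the lengths needed. These segments project to geodesic loops in every $\Sigma_L$.

**The diameter bound.** Let $F$ be a lift of $\mathcal M_L$ with zero defect, and put $\varphi=\frac12\|F(\cdot)-F(y)\|^2$. At a point where $\nabla\varphi\ne0$, choose a loop as above for the direction $-\nabla\varphi$, of length $0<\ell'\le\ell$. Integrating (14) along it gives

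$$0\le-\tfrac12\ell'\|\nabla\varphi\|+\tfrac12\ell'^2.$$

Thus $\|\nabla\varphi\|\le\ell$ everywhere, and $\|F(x)-F(y)\|^2\le2\ell\operatorname{dist}_{\Sigma_L}(x,y)$.

The connected surface $\Sigma_L$ has area proportional to $L$ and injectivity radius bounded below, so its intrinsic diameter is at most $CL$. Therefore $\operatorname{diam}F(\mathcal M_L)\le C\sqrt L$, and (24) gives the stated inequality. Applying this diameter bound to the lifts in (a) shows that $\alpha_\star(\mathcal M_L)\le C/\sqrt L$, so $\kappa(\mathcal M_L)\to\infty$. □
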